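# Exact Generalisation Error of Graph Attention: Misalignment Costs Constant Depth, Repeated Eigenvalues Can Cost Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is commonly analysed as a trainable spectral filter. Ayday, Sabanayagam and Ghoshdastidar define its generalisation error as an infimum over frequency responses, and conclude that Specformer is always at least as good. However, an attention matrix is local and nonnegative, and it need not commute with the Laplacian. We take the infimum over the attention matrices themselves and compute it. On bounded-degree expanders with $n$ nodes, under a regularity condition on the spectra, the limiting error has a closed form that depends on the features only through their rank. A depth independent of $n$ suffices to approach it. Attention therefore repairs misalignment, which no spectral filter can do, and its nonnegative weights cost nothing under heterophily. Repeated eigenvalues are a real obstacle. Resolving one eigenspace can require $\Omega(n)$ layers, and $O(n)$ layers suffice on every connected graph of bounded degree. At moderate depth, neither attention nor Specformer dominates the other.

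## 1 Introduction

Graph attention networks (GAT) [22] let each node choose how to average its neighbours. The benefit of this freedom is hard to quantify, because the resulting convolution has no fixed frequency response.

Ayday et al. [4] derive an exact generalisation error for linear graph neural networks (GNNs) that are diagonal in a Laplacian eigenbasis. They identify three sources of failure: misalignment, heterophily and repeated eigenvalues. To include attention, they replace GAT by the best function of the eigenvalue, and Specformer [7] by the best response to each eigenvector. The first class is contained in the second, so Specformer wins. They leave the attention mechanism itself for future work.

A four-node example shows what this replacement omits. On the 4-cycle, take the feature $(1,1,-1,-1)$ and the target $(1,-1,1,-1)$. These are eigenvectors with different eigenvalues, so every spectral filter leaves the feature orthogonal to the target. An attention layer in which nodes 2 and 3 attend to each other, and the other nodes to themselves, turns the feature into the target. In the other direction, attention can only average, so it is unclear that it can imitate a general frequency response. This leads to the following question.

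*What is the generalisation error when the infimum is taken over attention matrices? Which of the three sources of failure remain, and at what depth do they disappear?*

**Technical Contributions.** Section 3 answers this for linear, single-head attention without skip connections, using the error functional of [4]. Two constructions are needed. The first shows that every invertible matrix is, up to a scalar and an error of bounded rank, a product of $O(n)$ attention matrices. The second shows that on an expander, a bounded number of local operations approximately rotates any frequency band into any other band of the same dimension. Both come with matching lower bounds on the error. To our knowledge, no earlier work determines the optimal error of this class (Appendix A).

**Insights from Theory.** $(i)$ Constant depth removes all but $\varepsilon n$ of the misalignment that is not forced by the number of features (Section 4.1). $(ii)$ With full-rank features, attention matches the best frequency response at every level of homophily (Section 4.2). $(iii)$ The limitation on repeated eigenvalues proposed in [4] holds for local attention, and it can persist up to a depth of exact order $n$ (Section 4.3).

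## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. For $n\times n$ matrices, $\tau=\frac1n\operatorname{tr}$ and $\|T\|_2=\|T\|_F/\sqrt n$. The letter $C$ denotes an absolute constant, and $C_\Delta$ a constant depending only on $\Delta$.

**Graph Data.** The graph $G$ is simple and connected, with $n\ge2$ nodes, edge set $E$ and maximum degree at most $\Delta$. Its normalised Laplacian is $L=I-D^{-1/2}AD^{-1/2}$, with eigenprojections $\Pi_\lambda$. The observed features are $Z$, and the targets are $y=X\theta^\star+\epsilon$ with noise variance $\sigma^2$. Set
$$F=\tfrac1nZZ^\top,\qquad \rho=\operatorname{rank}F,\qquad K=\tfrac1n\mathbb E\big[X\theta^\star\theta^{\star\top}X^\top\big],\qquad c=\sigma^2/n_{\rm train}>0 .$$
We normalise so that $K$ has eigenvalues $1\ge\kappa_1\ge\dots\ge\kappa_n\ge0$. In [4], $K$ commutes with $L$. Its average over eigenspaces is
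$$\bar K=\sum_\lambda\frac{\operatorname{tr}(K\Pi_\lambda)}{\operatorname{tr}\Pi_\lambda}\,\Pi_\lambda .$$

**Generalisation Error.** Ridge regression is fitted on a representation $H=TZ$. As in [4, Appendices C and D.3], training covariances are replaced by their values on the whole graph. The error is then
$$R(T;K)=\operatorname{tr}(KM^2)+c\operatorname{tr}\big((I-M)^2\big),\qquad M=c\,(TFT^\top+cI)^{-1}.\tag{1}$$
When all matrices commute, this is Theorem 3.3 of [4]. When $n_{\rm train}=n$, no replacement is involved.

**Spectral Proxies.** Suppose $F=f(L)$, and choose a basis with $Lu_i=\lambda_iu_i$ and $Ku_i=\kappa_iu_i$. A frequency response cannot act where $f$ vanishes. The idealised errors of [4, Definition 4.6] are therefore
$$R_{\rm SF}(K)=\sum_{f(\lambda_i)>0}\frac{c\kappa_i}{\kappa_i+c}+\sum_{f(\lambda_i)=0}\kappa_i,\qquad R_{\rm GAT}(K)=R_{\rm SF}(\bar K).$$

**Definition 2.1 (Error of Graph Attention).** An *attention matrix* is a row-stochastic matrix supported on the edges and the diagonal. The error of depth-$\ell$ attention is
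$$R_\ell(K)=\inf R(t\,S_\ell\cdots S_1;K),$$
where the infimum runs over attention matrices $S_j$ and a scalar gain $t>0$.

Every attention matrix is a limit of softmax matrices, so strictly positive weights give the same infimum. The identity is an attention matrix, so $R_\ell$ is non-increasing in $\ell$. As in [4], the convolution is chosen with knowledge of the data distribution, and channels are mixed only by the fitted readout.

## 3 Generalisation Error of Graph Attention

The answer is expressed through
$$\Psi_\rho(K)=\sum_{i\le\rho}\frac{c\kappa_i}{\kappa_i+c}+\sum_{i>\rho}\kappa_i .$$
In $R_{\rm SF}$, the features dictate which $\rho$ directions are learnt. In $\Psi_\rho$, the $\rho$ most useful directions are learnt. We use two assumptions.

**Assumption 3.1 (Graph and Spectra).** We have $F=f(L)$ and $\bar K=h(L)$, where $f$ and $h$ have total variation at most $b$ along the spectrum. The nonzero values of $f$ lie in $[1/b,b]$. Either $\rho=n$, or the smallest nonzero eigenvalue of $L$ is at least $\gamma>0$.

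Sharp frequency bands are allowed, including a band that consists of one eigenvalue.

**Assumption 3.2 (Generic Prior).** The matrix $K$ is obtained from a fixed matrix commuting with $L$ by independent Haar rotations inside the eigenspaces. We write $k$ for the number of eigenspaces on which $K$ is not scalar.

If $K$ is a function of $L$, this holds with $k=0$. Otherwise, it describes the setting of [4, Corollary 4.7] with no preferred basis for a repeated eigenvalue. Section 4.3 gives a version for arbitrary bases. The following theorem is proved in Appendices D and E.

**Theorem 3.3 (Generalisation Error at Moderate Depth).** *For every $\varepsilon>0$ there is $\ell_0=\ell_0(\varepsilon,c,\Delta,\gamma,b)$ such that the following holds under Assumption 3.1, whenever $n,\ell\ge\ell_0$.*

*(i) We have $\Psi_\rho(\bar K)\le R_\ell(\bar K)\le\Psi_\rho(\bar K)+\varepsilon n$. The upper bound is achieved with gain $t\le\ell_0$.*

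*(ii) If Assumption 3.2 also holds, then with probability at least $1-e^{-n}$,*
$$\big|R_\ell(K)-\Psi_\rho(\bar K)\big|\le\varepsilon n+C\sqrt{k\,\ell\,|E|\log(n\ell)} .$$

Thus $R_\ell(K)=\Psi_\rho(\bar K)+o(n)$ whenever $n,\ell\to\infty$ and $k\ell=o(n/\log n)$. At linear depth, both assumptions and the averaging disappear (Appendix C).

**Theorem 3.4 (Generalisation Error at Linear Depth).** *For every $G$, $Z$ and $K$ as in Section 2, and every $\ell\ge C_\Delta n$,*
$$\Psi_\rho(K)\le R_\ell(K)\le\Psi_\rho(K)+C(1+c).$$

## 4 Insights via Generalisation Error: What Can Attention Repair?

### 4.1 Misalignment: Only the Number of Features Matters

The misalignment score of [4] is $d(H,X)=\frac1n\operatorname{tr}((I-P_H)XX^\top)$, where $P_H$ projects onto the column space of $H$. Take the isotropic prior, so that $K=XX^\top/n$. A spectral filter always has $d(H,X)\ge\sum_{f(\lambda_i)=0}\kappa_i$, which can be the entire target energy.

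**Corollary 4.1 (Misalignment of Attention).** *Suppose Assumption 3.1 holds and $XX^\top/n=h(L)$. For $n,\ell\ge\ell_0(\varepsilon,\varepsilon,\Delta,\gamma,b)$, the infimum over depth-$\ell$ attention satisfies*
$$\sum_{i>\rho}\kappa_i\le\inf d(H,X)\le\sum_{i>\rho}\kappa_i+2\varepsilon n .$$

The proof is at the end of Appendix D. The lower bound holds for every representation of rank at most $\rho$. Hence the frequencies carried by the features impose no further restriction.

### 4.2 Heterophily: Why Nonnegative Weights Suffice

Ayday et al. model homophily by the target spectrum $h_q(\lambda)=q-(2q-1)\lambda/2$ with $q\in[0,1]$. Its total variation is at most one, so Theorem 3.3(i) gives the following.

**Corollary 4.2 (Attention under Heterophily).** *Let $K=h_q(L)$, and let $F=f(L)$ be invertible and satisfy Assumption 3.1. Then*
$$R_{\rm GAT}(K)\le R_\ell(K)\le R_{\rm GAT}(K)+\varepsilon n$$
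*for $n,\ell\ge\ell_0$. Here $\ell_0$ is independent of $q$, and no expansion is needed.*

This is consistent with the oversmoothing of attention [26]. Our networks do average, but they shape the small differences that survive, and the gain restores the scale of these differences. The averaged part becomes very large, but it has low rank. Each dimension it occupies costs at most $4(1+c)$, whatever its magnitude (Lemma B.1).

### 4.3 Repeated Eigenvalues: Where Depth Is Needed

With full-rank features, $\Psi_n(\bar K)=R_{\rm GAT}(K)$. In that case, Theorem 3.3(ii) derives the formula that [4] adopts as a definition. On locally tree-like expanders, the prior need not be generic.

**Proposition 4.3 (Arbitrary Priors).** *Consider $\Delta$-regular graphs with $\Delta\ge3$ and girth tending to infinity, whose nonzero Laplacian eigenvalues lie in $[\gamma,2-\gamma]$. Suppose Assumption 3.1 holds and $K$ commutes with $L$. Fix $\ell\ge\ell_0$ and restrict the gain to $t\le\ell$. Then the optimal error differs from $\Psi_\rho(\bar K)$ by at most $\varepsilon n+o(n)$.*

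The next result shows that the depth in Theorem 3.4 is optimal up to a constant factor. Both propositions are proved in Appendix F.

**Proposition 4.4 (Linear Depth Is Necessary).** *Let $F$ be invertible. Fix a $2m$-dimensional subspace of an eigenspace of $L$, with $m\ge\beta n$. Let $K$ project onto a uniformly random $m$-dimensional subspace of it. There is $a=a(\beta,\Delta)>0$ such that, for $n\ge n_0(\beta,\Delta,c)$, with probability at least $1-e^{-n}$,*
$$R_\ell(K)>R_{\rm SF}(K)+\sqrt n\qquad\text{for all }\ell\le an .$$

**One graph gives both rankings.** Take a non-bipartite cubic expander whose order is divisible by four, and subdivide every edge. The nonzero normalised adjacency eigenvalues become $\pm\sqrt{(1+\mu)/2}$, where $\mu$ ranges over those of the cubic graph. The new graph is therefore an expander. It has $2n/5$ Laplacian eigenvalues below 1, $2n/5$ above 1, and $n/5$ equal to 1. Consider two tasks on it.

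- *Misaligned:* $F=\mathbf 1(L<1)$ and $K=\mathbf 1(L>1)$.
- *Repeated:* $F=I$, and $K$ projects onto a random half of the eigenspace of 1.

Theorems 3.3 and 3.4 give the following limits in probability of the error divided by $n$.

| Model | Misaligned | Repeated |
|---|---|---|
| GAT proxy of [4] | $\frac25$ | $\frac{c}{5(1+2c)}$ |
| Specformer proxy of [4] | $\frac25$ | $\frac{c}{10(1+c)}$ |
| Attention, $1\ll\ell\ll n/\log n$ | $\frac{2c}{5(1+c)}$ | $\frac{c}{5(1+2c)}$ |
| Attention, $\ell\ge C_\Delta n$ | $\frac{2c}{5(1+c)}$ | $\frac{c}{10(1+c)}$ |

## 5 Conclusion

Optimising over attention matrices leads to a different formula from optimising over frequency responses.

> **Key Theoretical Insights**
> 1. On expanders, attention of constant depth is limited by the **rank** of the features and not by their alignment.
> 2. Nonnegative weights do not raise the limiting error under heterophily.
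> 3. Separating the eigenvectors of one eigenvalue can require **linear depth**, and linear depth suffices.

These results concern the best attention weights. They do not show that a given scoring function can represent these weights, or that training finds them. The constant $\ell_0$ from our proof is far beyond practical depths. The error $\varepsilon n$ is informative when $\rho$ and $\operatorname{tr}K$ are of order $n$. We inherit the covariance replacement in (1) from [4]. Finally, we leave open the constant-depth error for rank-deficient features on graphs without expansion.

## References

[1] M. Abért, A. Thom, B. Virág. Benjamini–Schramm convergence and pointwise convergence of the spectral measure. Preprint.

[2] N. Alon. Tools from higher algebra. *Handbook of Combinatorics*, 1995.

[3] N. Anantharaman. Quantum ergodicity on regular graphs. arXiv:1512.06624.

[4] N. Ayday, M. Sabanayagam, D. Ghoshdastidar. Exact generalisation error exposes benchmarks skew graph neural networks success (or failure). arXiv:2509.10337.

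[5] N. Ayday, L. Yang, D. Ghoshdastidar. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569.

[6] M. Balcilar et al. Analyzing the expressive power of graph neural networks in a spectral perspective. *ICLR*, 2021.

[7] D. Bo, C. Shi, L. Wang, R. Liao. Specformer: Spectral graph neural networks meet transformers. *ICLR*, 2023.

[8] R. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 1991.

[9] Z. Costello, M. Egerstedt. From global, finite-time, linear computations to local, edge-based interaction rules. *IEEE Trans. Automat. Control*, 2015.

[10] M. Coutino, E. Isufi, G. Leus. Advances in distributed graph filtering. arXiv:1808.03004.

[11] K. Fountoulakis et al. Graph attention retrospective. *JMLR*, 2023.

[12] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

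[13] E. Isufi, F. Gama, A. Ribeiro. EdgeNets: Edge varying graph neural networks. *IEEE TPAMI*, 2022.

[14] S. Kar, M. Püschel, J. Moura. Finite-time in-network computation of linear transforms. arXiv:2104.01502.

[15] J. Karaganis. On the cube of a graph. *Canad. Math. Bull.*, 1968.

[16] S. Kutin, D. Moulton, L. Smithline. Computation at a distance. *Chicago J. Theoret. Comput. Sci.*, 2007.

[17] S. Laha, S. Liu, M. Austern. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239.

[18] C. Loewner. On totally positive matrices. *Math. Z.*, 1955.

[19] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *GAFA*, 1994.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[21] F. Murray, J. von Neumann. On rings of operators. *Ann. of Math.*, 1936.

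[22] P. Veličković et al. Graph attention networks. *ICLR*, 2018.

[23] X. Wang, D. Bo, L. Li, K. Xia. Full-spectrum graph neural networks: Expressive and scalable. arXiv:2605.05759.

[24] X. Wang, M. Zhang. How powerful are spectral graph neural networks. *ICML*, 2022.

[25] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[26] X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.

## A Related Work

**Theory of Graph Attention.** The spectral description of GAT in [4] builds on [6]. Attention has been compared with convolution on block models [11] and contaminated geometric graphs [17], and its infinite-width kernels are derived in [5]. These works treat particular data models or random weights. We optimise over all weights on deterministic graphs.

**Limits of Spectral Filters.** Missing frequencies and repeated eigenvalues are the two obstructions to universality in [24]. Wang et al. [23] show that components off the spectral diagonal can be necessary, and observe that GAT produces such components. Edge-variant filters can respond to individual eigenvectors [10], and they include GAT [13]. We determine the error these freedoms achieve, and show that they can require very different depths.

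**Local Factorisations.** Linear maps can be computed by time-varying signed edge weights [9, 14]. Over $\mathbb F_2$, linear depth suffices on a path [16]. Stochastic factors cannot give an exact analogue, since their product is nonnegative. Lemma C.1 shows that, after rescaling, this obstruction has bounded rank, even at linear depth.

**Techniques.** Step 2 of Lemma C.1 uses the bidiagonal factorisations of total positivity [18]. Lemma D.1 is a version of the integrality argument of [19, 1]. Lemma D.2 is modelled on the comparison of projections in a factor [21], and its first case is a step of Brockett's flow [8]. The clipping in Lemma D.3 comes from the proof of Kaplansky's density theorem. Counting sign patterns to bound a parametric class follows [25, 12].

## B Basic Properties of the Error

**Lemma B.1.** *Let $M^\star=c(K+cI)^{-1}$. For all $T$ and $T'$:*

*(a) $R(T;K)=\Psi_n(K)+\|(K+cI)^{1/2}(M-M^\star)\|_F^2\ge\Psi_\rho(K)$.*

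*(b) $|R(T;K)-R(T';K)|\le4(1+c)\operatorname{rank}(T-T')$.*

*(c) As a function of $\tilde K=TFT^\top\succeq0$, the error is $2(1+1/c)n$-Lipschitz for $\|\cdot\|_2$.*

*Proof.* Expanding (1) gives $R=\operatorname{tr}((K+cI)M^2)-2c\operatorname{tr}M+cn$. Completing the square gives the identity in (a). Moreover,
$$(K+cI)^{1/2}(M-M^\star)=K(K+cI)^{-1/2}-(K+cI)^{1/2}(I-M),$$
and the last term has rank at most $\rho$. By the Eckart–Young theorem, the squared norm is at least $\sum_{i>\rho}\kappa_i^2/(\kappa_i+c)=\Psi_\rho(K)-\Psi_n(K)$.

For (b) and (c), we use
$$|R-R'|\le2(1+c)\|M-M'\|_1,\qquad M-M'=c^{-1}M(\tilde K'-\tilde K)M' .$$
The matrix $M-M'$ has norm at most 1 and rank at most $2\operatorname{rank}(T-T')$, which gives (b). Also $\|M-M'\|_1\le n\|M-M'\|_2\le(n/c)\|\tilde K-\tilde K'\|_2$, which gives (c). ∎

## C Proof of Theorem 3.4

A *gate* acts by a $2\times2$ matrix on two coordinates and fixes the others. A *round* is a product of gates on disjoint pairs. A round of stochastic gates on edges is an attention matrix.

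**Routing.** A round on pairs at distance at most $r$ is a product of $C_{\Delta,r}$ rounds on edges, using only swaps and the original gates. Indeed, join each pair by a shortest path. Swap one value along this path, apply the gate, and undo the swaps. Each path meets at most $(\Delta+1)^{2r}$ others. A greedy colouring gives boundedly many classes of disjoint paths, and each class runs in parallel.

**Lemma C.1 (Universality up to Bounded Rank).** *For every invertible $T$ and every sufficiently large $t$, there are attention matrices $S_1,\dots,S_\ell$ with $\ell\le C_\Delta n$ and*
$$\operatorname{rank}(tS_\ell\cdots S_1-T)\le C_0,$$
*where $C_0$ is an absolute constant.*

*Proof.* The cube of a connected graph has a Hamiltonian path [15]. So we may number the nodes such that consecutive nodes are at distance at most 3. By routing, it suffices to use $O(n)$ rounds of stochastic gates on consecutive coordinates.

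Call a gate *positive* if it is entrywise nonnegative and has no zero row. Write $T_1\equiv T_2$ if $\operatorname{rank}(T_1-T_2)=O(1)$. Call a matrix *cheap* if it is equivalent in this sense to a product of $O(n)$ rounds of positive gates on consecutive coordinates. All implied constants are absolute.

A product of boundedly many cheap matrices is cheap, since rank errors add. Positive diagonal matrices are cheap. So are permutations, by odd–even transposition sort.

**Step 1: diagonal sign matrices are cheap.** If at most three signs are negative, there is nothing to prove. Otherwise, use three of the negated coordinates as registers $u,v,w$, and permute the others to consecutive positions $x_1,\dots,x_m$. Let $N$ be the $m\times m$ lower shift, and put
$$B_1=4I+N^2(I-N)^{-1},\qquad B_2=N^\top(I-2N^\top)^{-1}.$$
Then $B_1=(I-N)^{-1}(N-2I)^2$. Since $NN^\top=I-e_1e_1^\top$, we have $(N-2I)B_2\equiv I$. Hence
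$$B_1B_2(I+B_2)\equiv(I-N)^{-1}(N-2I)(I+B_2)\equiv(I-N)^{-1}(N-I)=-I.\tag{2}$$

Each of the three factors is computed by one scan, provided the registers start at zero. For $B_1$, execute for $i=1,\dots,m$
$$w\leftarrow x_i,\qquad x_i\leftarrow4x_i+u,\qquad u\leftarrow u+v,\qquad v\leftarrow w .$$
For $\alpha I+B_2$ with $\alpha\in\{0,1\}$, execute for $i=m,\dots,1$
$$w\leftarrow x_i,\qquad x_i\leftarrow\alpha x_i+u,\qquad u\leftarrow2u+w .$$
Every instruction is a positive gate. Carrying the registers along with the scan, and back, takes $O(m)$ swaps. Their actual initial and final contents affect only three columns and three rows. So each factor is cheap, and (2) proves the claim.

**Step 2: unit triangular matrices are cheap.** Let $\mathcal P$ be the set of products of $n-1$ nonnegative unit lower bidiagonal matrices. Each factor is a sweep $x_i\leftarrow x_i+\beta_ix_{i-1}$ for $i=n,\dots,2$. Execute instruction $i$ of sweep $j$ at time $2j+n-i$. Simultaneous gates are then disjoint, and overlapping gates keep their order. So every element of $\mathcal P$ takes at most $3n$ positive rounds.

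We claim that $\mathcal P$ has nonempty interior among unit lower triangular matrices. We show by induction on $j$ that products of $j$ factors have nonempty interior among those of bandwidth $j$. The case $j=0$ is trivial.

Take an interior point $W_0$ of bandwidth $j-1$ whose outermost diagonal has no zero. Let $B_0$ be unit lower bidiagonal with $\beta_i=\mathbf 1(i>j)$. Any $W$ of bandwidth $j$ near $B_0W_0$ factors as $BW'$, with $B$ bidiagonal and $W'$ of bandwidth $j-1$. To obtain the factors, set $\beta_i=0$ and $W'_{i\cdot}=W_{i\cdot}$ for $i\le j$. For $i>j$, set recursively
$$\beta_i=W_{i,i-j}/W'_{i-1,i-j},\qquad W'_{i\cdot}=W_{i\cdot}-\beta_iW'_{i-1,\cdot}.$$
This map is continuous and sends $B_0W_0$ to $(B_0,W_0)$. This completes the induction.

Now fix an interior point $W_1$ of $\mathcal P$, and let $W$ be any unit lower triangular matrix. With $D_s=\operatorname{diag}(s^i)$, we have $D_sWD_s^{-1}\to I$ as $s\downarrow0$. So $D_sWD_s^{-1}W_1\in\mathcal P$ for small $s$. Conjugation by $D_s$ preserves $\mathcal P$, and therefore $W=W_2W_3^{-1}$ with $W_2,W_3\in\mathcal P$.

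The circuit for $W_3^{-1}$ is that of $W_3$ reversed, with every $\beta_i$ negated. Conjugation by $\operatorname{diag}((-1)^i)$ makes it positive again. By Step 1, $W$ is cheap. Reversing the coordinates handles upper triangular matrices. Gaussian elimination with pivoting now shows that every invertible $T$ is cheap.

**Step 3: normalisation.** Write $T\equiv T_p\cdots T_1$ with $p=O(n)$ positive rounds. Put $D_0=I$ and $D_j=\operatorname{diag}(T_j\cdots T_1\mathbf 1)$. These diagonal entries are positive, because no gate has a zero row. Then $S_j=D_j^{-1}T_jD_{j-1}$ is a round of stochastic gates, and
$$T_p\cdots T_1=D_pS_p\cdots S_1 .$$
Let $d_i$ be the diagonal entries of $D_p$, and take any $t\ge\max_id_i$. Carry coordinate 1 along the path and back, applying
$$x_i\leftarrow(d_i/t)x_i+(1-d_i/t)x_1\qquad(i\ge2).$$
This takes $O(n)$ stochastic gates. Their product $S'$ has $tS'-D_p$ supported on the first column. Thus $tS'S_p\cdots S_1\equiv T$. ∎

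*Proof of Theorem 3.4.* The lower bound is Lemma B.1(a). For the upper bound, let $Ku_i=\kappa_iu_i$ with orthonormal $u_i$. Positive semidefinite matrices of equal rank are congruent. So for $\delta>0$, some invertible $T$ satisfies
$$TFT^\top=\sum_{i\le\rho}(\kappa_i+\delta)u_iu_i^\top .$$
Its error tends to $\Psi_\rho(K)$ as $\delta\to0$. Apply Lemmas C.1 and B.1(b). ∎

## D Proof of Theorem 3.3(i)

Throughout this appendix, $K=\bar K$, and $c,\Delta,\gamma,b$ are fixed. An *instance* is a triple $(G,f,h)$ satisfying Assumption 3.1. A *family* assigns an $n\times n$ matrix to each instance. "Bounded" always means uniformly over instances.

Let $T^{(r)}$ be $T$ with all entries at graph distance greater than $r$ set to zero. It is the closest matrix to $T$ in $\|\cdot\|_2$ with this support, and $\|T^{(r)}\|\le(\Delta+1)^r\|T\|$. A family is *quasi-local* if $\|T\|$ is bounded and $\|T-T^{(r)}\|_2\to0$ uniformly as $r\to\infty$.

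Quasi-locality is preserved by sums, transposes, bounded scalar multiples, and instance-wise choices among finitely many families. It is also preserved by norm-bounded uniform $\|\cdot\|_2$-limits. For products, use
$$\|T_1T_2-T_1^{(r)}T_2^{(r')}\|_2\le\|T_1-T_1^{(r)}\|_2\|T_2\|+\|T_1^{(r)}\|\|T_2-T_2^{(r')}\|_2,$$
choosing $r$ first and then $r'$. By polynomial approximation, exponentials of quasi-local families are quasi-local. The same holds for fixed continuous functions of symmetric quasi-local families.

### D.1 Frequency Bands Are Quasi-Local

**Lemma D.1.** *The families $F$ and $K$, and the projection $P$ onto the range of $F$, are quasi-local.*

*Proof.* Both $f(L)$ and $h(L)$ are linear combinations of projections $\mathbf 1(L\ge x)$, with coefficients of bounded absolute sum. Also $P=\min(bF,1)$. So it suffices to treat $\mathbf 1(L\ge x)$, uniformly in $x\in[0,2]$.

Let $a=\Delta!$. The numbers $a(1-\lambda_i)$ are the eigenvalues of the integer matrix $aD^{-1}A$. Consider the product of $a(\lambda_i-\lambda_j)$ over ordered pairs with $\lambda_i\ne\lambda_j$. It is a nonzero Galois-invariant algebraic integer, so its modulus is at least 1. For $0<\delta<1$, let $N_\delta$ count the pairs with $0<|\lambda_i-\lambda_j|\le2\delta$. Then $1\le\delta^{N_\delta}(2a)^{n^2}$, which gives
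$$N_\delta\le n^2\log(2a)/\log(1/\delta).$$
One of the intervals $[x-\delta,x)$ and $[x,x+\delta]$ therefore contains at most $\sqrt{N_\delta}$ eigenvalues. Replace the step by a linear ramp on that interval. The result is quasi-local, and its squared $\|\cdot\|_2$-error is at most $\sqrt{N_\delta}/n$. This tends to zero uniformly as $\delta\to0$. ∎

### D.2 Rotating the Features onto the Target

For an orthogonal projection $P$ of rank $\rho$, define the deficit
$$\mathcal D(P)=\frac1n\sum_{i\le\rho}\kappa_i-\tau(KP)\in[0,1].$$

**Lemma D.2.** *Let $P$ be a quasi-local projection of rank $\rho$, and let $0<\eta<1$. There is a product $Q$ of finitely many exponentials of antisymmetric quasi-local families such that $\mathcal D(QPQ^\top)\le\eta$ on every instance.*

*Proof.* We construct one exponential that lowers the deficit wherever $\mathcal D(P)>\eta$, by an amount depending only on $\eta,\Delta,\gamma$. On all other instances, it is the identity. The new projection is again quasi-local, so a bounded number of repetitions proves the lemma. If $\rho=n$, then $\mathcal D=0$. We may therefore assume the spectral gap.

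Let $Y=(I-P)YP$ and $\Omega=Y-Y^\top$. Then $[\Omega,P]=Y+Y^\top$ and $[\Omega,[\Omega,P]]=2(YY^\top-Y^\top Y)$. Taylor's theorem gives
$$\mathcal D(P)-\mathcal D(e^{s\Omega}Pe^{-s\Omega})=2s\,\tau(KY)+s^2\Theta(Y)+O(|s|^3\|Y\|^3),\tag{3}$$
where $\Theta(Y)=\tau(K(YY^\top-Y^\top Y))$.

Put $\omega=(\eta/2)^6$, and choose $r$ with $(1-\gamma/(2\Delta))^r\le\omega/2$. The matrix $B=(I-(D-A)/(2\Delta))^r$ is symmetric, stochastic and supported within distance $r$. The spectral gap of $D-A$ is at least that of $L$, so
$$\|B-\mathbf 1\mathbf 1^\top/n\|\le\omega/2 .$$
Set $w=(\Delta+1)^r$ and $\zeta=\omega/(32w^2)$.

**Case 1: $\|[K,P]\|_2\ge\zeta$.** Take $Y=(I-P)KP$. Then $\|Y\|\le1$ and $2\tau(KY)=\|[K,P]\|_2^2\ge\zeta^2$. A small fixed $s>0$ in (3) gives the required decrease.

**Case 2: $\|[K,P]\|_2<\zeta$.** For $\mu\in[0,1]$, let $K_+$ and $K_-$ be the positive and negative parts of $K-\mu I$. Since $\sum_{i\le\rho}\kappa_i\le\operatorname{tr}K_++\rho\mu$,
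$$\mathcal D(P)\le\tau(K_+(I-P))+\tau(K_-P).$$
The first term vanishes at $\mu=1$ and the second at $\mu=0$. Choose $\mu$ where they are equal. Both are then at least $\eta/2$.

Put $A_1=K_+^2(I-P)$ and $A_2=PK_-$. Hölder's inequality gives
$$\|A_1\|_2^2=\tau(K_+^4(I-P))\ge(\eta/2)^4,\qquad\|A_2\|_2^2=\tau(K_-^2P)\ge(\eta/2)^2 .$$
Let $W_{xy}=\pm\sqrt{B_{xy}}$, with independent uniform signs. Since $\|A_1\|,\|A_2\|\le1$,
$$\mathbb E\|A_1WA_2\|_2^2=\frac1n\sum_{x,y}B_{xy}\|A_1e_x\|^2\|A_2^\top e_y\|^2\ge\|A_1\|_2^2\|A_2\|_2^2-\frac\omega2\ge\frac\omega2 .$$
This is the only use of expansion. Fix signs that attain the bound. The matrix $W$ is supported within distance $r$, and $\|W\|\le w$.

Let $Y'=K_+(I-P)WPK_-$. Replacing $K$ by $K-\mu I$ does not change $\Theta$. Since $K_+K_-=0$ and $K_+\succeq K_+^2$,
$$\Theta(Y')=\tau(Y'^\top K_+Y')+\tau(Y'K_-Y'^\top)\ge\|K_+Y'\|_2^2=\|A_1WA_2\|_2^2\ge\omega/2 .$$
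Now take $Y=(I-P)K_+WK_-P$. Computing in an eigenbasis of $K$ shows that $\|[K_\pm,P]\|_2\le\|[K,P]\|_2$. Hence $\|Y-Y'\|_2\le2w\zeta$, and
$$\Theta(Y)\ge\omega/2-8w^2\zeta=\omega/4 .$$
In (3), choose the sign of $s$ so that the linear term is nonnegative. A small fixed $|s|$ gives the required decrease. In both cases, $Y$ is quasi-local. ∎

### D.3 From Quasi-Local Matrices to Attention

**Lemma D.3.** *Let $\Omega$ be quasi-local, and either symmetric or antisymmetric. For every $\eta>0$, the family $e^\Omega$ is within $\eta$ in $\|\cdot\|_2$ of a product of boundedly many rounds on edges. The gates come from a finite subset of $GL_2(\mathbb R)$. The norm of the product is bounded independently of $\eta$.*

*Proof.* We first approximate $\Omega$ by a family $\Omega'$ supported within bounded distance. In the antisymmetric case, take $\Omega'=\Omega^{(r)}$. Its exponential is orthogonal.

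In the symmetric case, let $a$ bound $\|\Omega\|$, and let $\chi$ clip real numbers to $[-a,a]$. Lipschitz functions of symmetric matrices have the same Lipschitz constant in Frobenius norm. So $\|\chi(\Omega^{(r)})-\Omega\|_2\le\|\Omega^{(r)}-\Omega\|_2$. Replace $\chi$ by a close polynomial approximation to obtain $\Omega'$ with $\|\Omega'\|\le a+1$.

In both cases, Duhamel's formula bounds $\|e^\Omega-e^{\Omega'}\|_2$ by a fixed multiple of $\|\Omega-\Omega'\|_2$.

Now edge-colour a power of $G$ that contains the off-diagonal support of $\Omega'$. Assign each diagonal entry to one incident pair. This writes $\Omega'=\sum_j\Omega_j$ with boundedly many terms, each block diagonal on a matching. The Lie–Trotter products $(\prod_je^{\Omega_j/p})^p$ converge to $e^{\Omega'}$ uniformly in operator norm, and each factor is a round.

Fix a large $p$. The gates lie in a compact subset of $GL_2(\mathbb R)$, so we may round them to a fine finite net of that set. Routing completes the proof. ∎

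*Proof of Theorem 3.3(i).* The lower bound is Lemma B.1(a). For the upper bound, let $P$ project onto the range of $F$. Apply Lemma D.2 with $\eta=\varepsilon/4$, and put $P'=QPQ^\top$.

Let $\nu_1\ge\dots\ge\nu_\rho$ be the eigenvalues of the compression of $K$ to the range of $P'$. By interlacing, $\nu_i\le\kappa_i$. Substituting $P'KP'$ for $TFT^\top$ in (1) gives the error
$$\sum_{i\le\rho}\frac{c\nu_i}{\nu_i+c}+\operatorname{tr}(K(I-P'))\le\Psi_\rho(K)+n\mathcal D(P')\le\Psi_\rho(K)+\frac{\varepsilon n}4 .$$
Define
$$T=(P'KP'+\delta I)^{1/2}\,Q\,(F+I-P)^{-1/2}.$$
Then $TFT^\top=P'KP'+\delta P'$. By Lemma B.1(c), a small fixed $\delta>0$ adds at most $\varepsilon n/4$ to the error.

The outer factors of $T$ are exponentials of symmetric quasi-local families. Apply Lemma D.3 to them and to each factor of $Q$. The norm bounds allow the errors to be telescoped. By Lemma B.1(c), we obtain a product $T'$ of a bounded number $p$ of rounds on edges, with
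$$R(T';K)\le\Psi_\rho(K)+3\varepsilon n/4 .$$

It remains to make the weights stochastic. Fix an integer $m$ and one round of $T'$. Contract the edges on which this round acts, and root a spanning tree of the contracted graph. Repeatedly cut off a minimal descendant subtree with at least $m$ vertices, until fewer than $m$ vertices remain. This partitions $G$ into at most $n/m+1$ connected clusters, each with at most $4\Delta m$ nodes. The round is block diagonal for this partition.

Apply Lemma C.1 in all clusters in parallel, using the identity on a cluster with one node. Only finitely many cluster graphs and blocks occur, so one bounded gain works for all of them. The round is thus replaced by a scalar multiple of a product of at most $4\Delta mC_\Delta$ attention matrices. The rank error is at most $C_0(n/m+1)$.

Do this for all $p$ rounds. By Lemma B.1(b), the error rises by at most $4(1+c)pC_0(n/m+1)$. For a large fixed $m$ and all $n\ge m$, this is at most $\varepsilon n/4$. The total depth and gain are bounded. ∎

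*Proof of Corollary 4.1.* The lower bound is Ky Fan's maximum principle. The matrix $M$ is the identity on the kernel of $H^\top$, so $M^2\succeq I-P_H$. Hence $d(H,X)\le R(T;K)$ for every $c>0$. Apply Theorem 3.3(i) with $c=\varepsilon$, and use $\Psi_\rho(K)\le c\rho+\sum_{i>\rho}\kappa_i$. ∎

## E Proof of Theorem 3.3(ii)

We use two published results.

- **Sign patterns** [25, 2]. A set of $s$ real polynomials of degree at most $j$ in $p$ variables has at most $(8ejs)^p$ sign patterns in $\{-,0,+\}^s$.
- **Concentration** [20, Chapter 5]. Under Haar measure on $SO(m)$, a function that is $a$-Lipschitz for $\|\cdot\|_F$ is sub-Gaussian about its mean, with variance proxy $Ca^2/m$.

**Lemma E.1.** *Fix $G$, $F$, $c$ and $\ell$. The matrices $M$ in (1) that arise from depth-$\ell$ attention contain a $1$-net $\mathcal N$ for $\|\cdot\|_1$, with $\log|\mathcal N|\le C\ell|E|\log(n\ell)$.*

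*Proof.* Absorb the gain into the first layer. There are then $\ell(n+2|E|)\le4\ell|E|$ real parameters. With $\tilde K=TFT^\top$, consider the polynomials
$$c\operatorname{adj}(\tilde K+cI)_{xy}-\frac j{n^2}\det(\tilde K+cI)$$
for all nodes $x,y$ and integers $|j|\le n^2$. There are at most $3n^4$ of them, each of degree at most $2\ell n$. The determinant is positive and $|M_{xy}|\le1$. So the signs determine each entry of $M$ to within $n^{-2}$, and hence determine $M$ to within $n^{-1/2}$ in nuclear norm. Choose one matrix for each sign pattern that occurs. ∎

By (1),
$$R(T;K)-R(T;\bar K)=\operatorname{tr}((K-\bar K)M^2).\tag{4}$$
Fix $M$. On an eigenspace of dimension $m$, write $K=Q\Sigma Q^\top$ with $\Sigma$ diagonal and $Q$ Haar distributed. We may take $Q\in SO(m)$, because changing the sign of a column does not change $K$.

Let $B$ be the compression of $M^2$ to this eigenspace. The function $Q\mapsto\operatorname{tr}(Q\Sigma Q^\top B)$ has Lipschitz constant at most $2\|B\|_F\le2\sqrt m$. Its variance proxy is therefore an absolute constant. Since $\mathbb EK=\bar K$, the quantity (4) is centred and sub-Gaussian with variance proxy $Ck$.

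By a union bound, with probability at least $1-e^{-n}$, its modulus is at most $C\sqrt{k(\log|\mathcal N|+n)}$ for all $M\in\mathcal N$. Passing from the net to all $M$ adds at most 2, and adds nothing if $k=0$. Since $n\le2|E|$,
$$|R_\ell(K)-R_\ell(\bar K)|\le C\sqrt{k\ell|E|\log(n\ell)} .$$
Part (i) completes the proof. ∎

The last inequality uses neither expansion, nor bounded degree, nor the nonnegativity of the weights. It also allows an unbounded gain.

## F Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* We use the quantum ergodicity theorem of Anantharaman and Le Masson, in the form of [3, Theorem 2]. On the stated graphs, let $B$ have entries of modulus at most 1 and be supported within a fixed distance. Then there are numbers $\langle B\rangle_\lambda$, depending only on $B$ and $\lambda$, such that every orthonormal eigenbasis satisfies
$$\frac1n\sum_j\big|u_j^\top Bu_j-\langle B\rangle_{\lambda_j}\big|^2\to0 .$$
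Choose a basis that also diagonalises $K$. The numbers $\kappa_j-h(\lambda_j)$ lie in $[-1,1]$ and sum to zero on each eigenspace. By the Cauchy–Schwarz inequality,
$$\tau((K-\bar K)B)=\frac1n\sum_j(\kappa_j-h(\lambda_j))\big(u_j^\top Bu_j-\langle B\rangle_{\lambda_j}\big)\to0 .$$

For any sequence of networks with depth and gain at most $\ell$, the matrices $M^2$ are quasi-local by Lemma D.1. Apply the last display to $B=(M^2)^{(r)}$, and then let $r\to\infty$. This shows that (4) is $o(n)$ along every such sequence, and hence uniformly over networks. Theorem 3.3(i) completes the proof. ∎

*Proof of Proposition 4.4.* By monotonicity, it suffices to take $\ell=\lfloor an\rfloor$, with $a\le1$. Here $R_{\rm SF}(K)=\Psi_n(K)$ and $M^\star=I-K/(1+c)$.

Suppose $R_\ell(K)\le\Psi_n(K)+\sqrt n$. By Lemma B.1(a), some network has $c\|M-M^\star\|_F^2\le2\sqrt n$. So some $M_0\in\mathcal N$ satisfies $\|M_0-M^\star\|_F^2\le C_c\sqrt n$, where $C_c$ depends only on $c$.

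Fix $M_0$ and one projection $K_0$ compatible with this inequality. Every other compatible $K$ satisfies
$$\|K-K_0\|_F^2\le s:=4(1+c)^2C_c\sqrt n .$$

We bound the probability of this event, working in the fixed $2m$-dimensional space. Write $K=QQ^\top$ with $Q=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $2m\times m$ standard Gaussian matrix. Then
$$\|K-K_0\|_F^2=2\|(I-K_0)Q\|_F^2 .$$
The event $\|\Gamma\|^2\le36m$ is independent of $Q$. It has probability at least $1/2$, since $\mathbb E\|\Gamma\|\le3\sqrt m$. If both events occur, then $\|(I-K_0)\Gamma\|_F^2\le18ms$. This variable has the $\chi^2$ distribution with $m^2$ degrees of freedom. The Chernoff bound gives, for large $n$,
$$\Pr\big(\|K-K_0\|_F^2\le s\big)\le2(18es/m)^{m^2/2}\le n^{-\beta^2n^2/5}.$$

By Lemma E.1, $\log|\mathcal N|\le Ca\Delta n^2\log n$. Choose $a$ with $Ca\Delta\le\beta^2/10$. A union bound over $\mathcal N$ leaves a failure probability of at most $n^{-\beta^2n^2/10}$, which is at most $e^{-n}$ for large $n$. ∎
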